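\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nb}{\overline{\mathbb N}}
\newcommand{\Prob}{\mathcal P}
\newcommand{\Law}{\mathcal L}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
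\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bU}{\mathbf U}
\newcommand{\AW}{\mathcal{AW}_p}
\newcommand{\SCW}{\mathcal{SCW}_p}
\newcommand{\tw}{\tau_{\mathrm w}}
\newcommand{\ta}{\tau_{\mathrm{ad}}}
\newcommand{\leak}{\rightsquigarrow}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{All natural adapted topologies are equal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder proved that five refinements of
weak convergence coincide on the laws of processes in finite discrete time. We
replace their list by four axioms for a topology on filtered processes, the
central ones being the continuous mapping theorem and stability under
independent products.

We determine every topology on laws that these axioms permit. For $N$ periods
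there are exactly $\frac1{N+1}\binom{2N}{N}$ of them. They form the Tamari
lattice, with the weak topology at the bottom and the weak adapted topology at
the top. The top element is obtained as soon as the standard two-path example
fails to converge at each date. As a consequence, the weak adapted topology can
be generated from any one stable decision problem in which information has value
at every date. We also extend its characterization through optimal stopping to
processes with arbitrary filtrations.
\end{abstract}

\maketitle

\noindent{\bf Keywords:} weak adapted topology, filtered processes, continuous
mapping theorem, information topology, optimal stopping, Tamari lattice

\section{Introduction}

\subsection{Outline}
Fix a number of periods $N\ge2$ and let $B$ be a fair random sign. For
$1\le s<v\le N$ and $\eps\ge0$, let $\beta^{s,v}_\eps\in\Prob(\R^N)$ be the law
of the process
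\[
 X_s=\eps B,\qquad X_v=B,\qquad X_t=0\quad\text{for }t\ne s,v .
\]
As $\eps\downarrow0$ these laws converge weakly to $\beta^{s,v}_0$. Yet for
$\eps>0$ an observer knows $X_v$ at time $s$, and for $\eps=0$ she does not.
This standard example explains why weak convergence has been strengthened in so
many ways.

The main theorem of \cite{BBBE} says that five of these ways lead to one
topology on laws: the adapted Wasserstein distance, the symmetrized causal
distance, Hellwig's information topology, Aldous' extended weak topology and the
optimal stopping topology. Later work has added further items to the list. This
leaves open which other topologies could have arisen.

We answer that question for all topologies which obey the usual rules for
convergence in distribution. On laws there are only finitely many, and each is
determined by the pairs $(s,v)$ for which $\beta^{s,v}_\eps\to\beta^{s,v}_0$
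(Theorem~\ref{thm:class}). In particular, every such topology which removes the
above defect is the weak adapted topology on laws (Theorem~\ref{thm:main}).

\subsection{Filtered processes and the weak adapted topology}
A \emph{path space} is a product $\X=\X_1\times\dots\times\X_N$ of nonempty
Polish spaces. We write $x_{1:t}=(x_1,\dots,x_t)$ and use $\X_{1:t}$ in the same
way. A \emph{filtered process} $\bX$ consists of a probability space, a
filtration $(\F_t)_{t=1}^N$ and an adapted process $X$ with paths in $\X$. Its
\emph{information process} is defined by
\[
 \xi_N:=X_N,\qquad \xi_t:=\big(X_t,\Law(\xi_{t+1}|\F_t)\big),
\]
where $\Law$ denotes (conditional) law. Following \cite{BBP}, we identify two
filtered processes if $\xi_1$ has the same law for both. This is the equivalence
of Hoover and Keisler \cite{HK}. The set of classes is denoted by $\FP(\X)$. We
regard $\Prob(\X)$ as a subset of $\FP(\X)$ by equipping the coordinate process
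with the filtration it generates.

The \emph{weak topology} $\tw$ on $\FP(\X)$ is the initial topology of
$\bX\mapsto\Law(X)$. The \emph{weak adapted topology} $\ta$ is that of
$\bX\mapsto\Law(\xi_1)$. In such definitions, spaces of probability measures
always carry the usual topology of weak convergence.

A coupling of the probability spaces of $\bX$ and $\bY$ is \emph{causal} from
$\bX$ to $\bY$ if, for all $t$, the $\sigma$-algebras $\F_N^{\bX}$ and
$\F_t^{\bY}$ are conditionally independent given $\F_t^{\bX}$. Fix $p\ge1$ and
bounded complete metrics $d_t$ on $\X_t$. Minimizing
$(\E\sum_td_t(X_t,Y_t)^p)^{1/p}$ over couplings which are causal in both
directions gives the adapted Wasserstein distance $\AW$. The larger of the two
infima with a one-sided constraint is the symmetrized causal distance $\SCW$.

\subsection{Natural topologies}
A Borel map $f:\X\to\Y$ between path spaces is \emph{adapted} if $f_t(x)$
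depends only on $x_{1:t}$. We use three operations on filtered processes.
\begin{itemize}
\item $f(\bX)$ is the process $f(X)$ with the filtration of $\bX$.
\item $\bX\otimes\bW$ is the process $(X_t,W_t)_t$ on the product of the two
filtered probability spaces.
\item For $t<N$, $\bX^{+t}$ is obtained from $\bX$ by replacing $\F_t$ with
$\F_{t+1}$.
\end{itemize}

\begin{definition}\label{def:natural}
A \emph{natural topology} $\tau$ assigns to every path space $\X$ a topology on
$\FP(\X)$ such that the following hold.
\begin{enumerate}
\item[(N1)] \emph{Regularity.} Every neighbourhood of a point contains a closed
neighbourhood of that point.
\item[(N2)] \emph{Deterministic paths.} The map $x\mapsto\delta_x$ is a
topological embedding of $\X$ into $\FP(\X)$.
\item[(N3)] \emph{Continuous mapping theorem.} If $f$ is adapted and continuous
at $\Law(X)$-almost every point, then $\bY\mapsto f(\bY)$ is continuous at
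$\bX$.
\item[(N4)] \emph{Independent products.} For every fixed $\bW$, the map
$\bX\mapsto\bX\otimes\bW$ is continuous.
\end{enumerate}
\end{definition}

Axiom (N1) holds whenever the topology is induced by a pseudometric or by a
family of maps into metrizable spaces. We assume no countability property, no
Hausdorff property, and no relation to $\tw$ or $\ta$.

The axioms are stated for filtered processes because (N3) needs to retain the
filtration. For $N=2$, the laws of $((\eps B,B),B)$ converge in $\ta$ to the law
of $((0,B),B)$. Deleting the second component at time $1$, together with the
information it carries, leaves us with $\beta^{1,2}_\eps$.

\subsection{Topologies with limited foresight}
Let $r:\{1,\dots,N\}\to\{1,\dots,N\}$ satisfy $r(s)\ge s$ for all $s$. Denote by
$\tau^r$ the initial topology of the maps
\[
 \bX\mapsto\Law\big(\Law(X_{1:r(s)}|\F_s)\big),\qquad s=1,\dots,N .
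\]
It records the predictions made at time $s$ about the path up to time $r(s)$.
The choice $r(s)=s$ gives $\tw$. The choice $r\equiv N$ gives Hellwig's
information topology \cite{He}.

\begin{definition}
Such a function $r$ is a \emph{horizon function} if $s\le t\le r(s)$ implies
$r(t)\le r(s)$.
\end{definition}

Horizon functions are the bracketing functions of Huang and Tamari \cite{HT},
who showed that under the pointwise order they form the Tamari lattice. Their
number is the Catalan number $\frac1{N+1}\binom{2N}N$, as one sees by splitting
at $r(1)$. For $N=3$ the possible values of $(r(1),r(2))$ are
\[
 (1,2),\quad(2,2),\quad(3,2),\quad(1,3),\quad(3,3).
\]

\subsection{Main result}
We say that two topologies \emph{agree at laws} if, for every path space $\X$,
they have the same neighbourhoods in $\FP(\X)$ at each point of $\Prob(\X)$.
They then induce the same topology on $\Prob(\X)$. The notion says more, since
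the approximating processes may carry arbitrary filtrations. A topology
\emph{distinguishes} two points if some open set contains exactly one of them.

\begin{theorem}\label{thm:main}
For a natural topology $\tau$ the following are equivalent.
\begin{enumerate}
\item $\tau$ agrees at laws with the weak adapted topology.
\item For every $t<N$, $\beta^{t,t+1}_\eps$ does not converge to
$\beta^{t,t+1}_0$ in $\tau$ as $\eps\downarrow0$.
\item For every $t<N$ there is a filtered process $\bX$ which $\tau$
distinguishes from $\bX^{+t}$.
\end{enumerate}
\end{theorem}

The equality of the five topologies in \cite[Theorem~1.2]{BBBE} follows from
this, as we check in Section~\ref{sec:examples}. Theorem~\ref{thm:main}
describes the top element in the following classification.

\begin{theorem}\label{thm:class}
Every natural topology agrees at laws with $\tau^r$ for exactly one horizon
function $r$. Here $r(s)+1$ is the first $v>s$ for which
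$\beta^{s,v}_\eps\to\beta^{s,v}_0$, and $r(s)=N$ if there is no such $v$.

Conversely, every $\tau^r$ is natural. For horizon functions $r,r'$, the
topology $\tau^r$ is coarser than $\tau^{r'}$ on all spaces $\Prob(\X)$ if and
only if $r\le r'$. Thus the restrictions of natural topologies to laws form the
Tamari lattice with $\frac1{N+1}\binom{2N}N$ elements.
\end{theorem}

\subsubsection{Decision problems}
By Theorem~\ref{thm:main}, the role of optimal stopping in \cite{BBBE} can be
played by any problem whose value is stable and sensitive to information.

\begin{corollary}\label{cor:problem}
Let $\Z=([-1,1]^d)^N$ and let $\Phi:\FP(\Z)\to\R$ be $\ta$-continuous. Suppose
that for every $t<N$ there is $\bZ$ with $\Phi(\bZ^{+t})\ne\Phi(\bZ)$. Then, on
every space $\Prob(\X)$, the weak adapted topology is the coarsest refinement of
the weak topology for which all maps
\[
 \mu\mapsto\Phi\big(f(\mu\otimes\bW)\big)
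\]
are continuous. Here $\bW$ ranges over filtered processes and $f$ over
continuous adapted maps into $\Z$.
\end{corollary}

An example is utility maximization for one fixed continuous and strictly
increasing utility function, see Example~\ref{ex:utility}.

\subsubsection{General filtrations}
Given costs $L_t\in C_b(\X_{1:t})$, let $v^L(\bX)$ be the infimum of
$\E L_\sigma(X_{1:\sigma})$ over stopping times $\sigma$ with values in
$\{1,\dots,N\}$. These values generate $\ta$ on $\Prob(\X)$, but they need not
even separate the points of $\FP(\X)$ (Example~\ref{ex:stopping}). Axiom (N4)
supplies what is missing.

\begin{theorem}\label{thm:stopping}
On all of $\FP(\X)$, the weak adapted topology is the initial topology of the
maps $\bX\mapsto v^L(\bX\otimes\lambda)$. Here $\lambda$ ranges over laws on
finite path spaces and $L$ over bounded continuous costs on the product. In
particular, $\ta$ is the only natural topology for which all $v^L$ are
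continuous at all filtered processes.
\end{theorem}

\subsubsection{Unbounded metrics}
For unbounded $d_t$, convergence of laws in $\AW$ amounts to weak adapted
convergence together with convergence of $p$-th moments
\cite[Lemma~1.4]{BBBE}. So every topology satisfying the conditions of
Theorem~\ref{thm:main} yields the $\AW$-topology on $\Prob_p(\X)$ once
continuity of the $p$-th moment is added.

\subsection{Further remarks on related work}
\subsubsection{Equality of particular topologies}
Apart from \cite{BBBE}, the closest work is that of Pammer \cite{Pa}. He
considers the known adapted topologies on filtered processes, shows that $\SCW$
induces $\ta$ on $\FP(\X)$, and gives further descriptions of $\ta$ on laws and
on Markov laws. Other descriptions use higher rank signatures \cite{BLO} or the
Knothe--Rosenblatt distance \cite{BPP}. Continuous time is treated in
\cite{BBPSZ}. These results compare particular constructions. We are not aware
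of an earlier axiomatic characterization, or of a classification of the
intermediate topologies.

\subsubsection{Borrowed tools}
We use the compactness theorem of Bartl, Beiglb\"ock and Pammer \cite{BBP} and
the Skorokhod representation of Beiglb\"ock, Pfl\"ugl and Schrott \cite{BPS}.
Both have precursors in the work of Hoover \cite{Ho}. Comparing adapted
topologies through compactness is the method of \cite{Pa} and of
\cite[Section~4]{BBBE}, and Lemma~\ref{lem:nets} is a version of it without the
Hausdorff property. The proof of Theorem~\ref{thm:stopping} iterates the
stopping problems with two dates from \cite[Section~7]{BBBE}. The main new steps
are Lemmas~\ref{lem:delay} and~\ref{lem:amplify}.

\subsubsection{Scope}
Without (N1) there are uncountably many further topologies on laws
(Example~\ref{ex:regular}). At limits with general filtrations, infinitely many
natural topologies differ from each other (Example~\ref{ex:moments}), and we do
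not classify them there.

\section{Preparations}

Section~\ref{sec:between} shows that natural topologies lie between $\tw$ and
$\ta$ and translates the axioms into properties of an equivalence relation.
Section~\ref{sec:examples} verifies the axioms for the known constructions.
Section~\ref{sec:information} contains the two main lemmas, from which we derive
Theorems~\ref{thm:main} and~\ref{thm:class} in Section~\ref{sec:class}.
Decision problems and optimal stopping are treated in
Section~\ref{sec:stopping}.

\subsection{Notation and known facts}
We write $A\ind A'\mid C$ for conditional independence. A filtration $(\G_t)$ is
\emph{immersed} in $(\F_t)$ if $\G_t\subseteq\F_t$ and $\F_t\ind\G_N\mid\G_t$
for all $t$.

\begin{enumerate}
\item[(F1)] $\AW$ is a complete separable metric on $\FP(\X)$ which induces
$\ta$, and $\tw\subseteq\ta$. A set is relatively compact for $\ta$ if and only
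if the corresponding set of laws is tight \cite[Theorems~3.10 and~1.7]{BBP}.
\item[(F2)] $\bX^n\to\bX$ in $\ta$ if and only if there are representatives on
one filtered probability space with $X^n\to X$ almost surely. The same holds
with convergence in probability \cite[Corollary~1.5 and Theorem~7.4]{BPS}.
\item[(F3)] If $X$ is adapted to a filtration immersed in $(\F_t)$, then both
filtrations give the same element of $\FP(\X)$. Indeed, by backward induction
they give the same information process.
\item[(F4)] The filtration generated by $\xi$ is immersed in $(\F_t)$, and
$\Law(\xi)$ is determined by $\Law(\xi_1)$ \cite[Lemmas~3.3 and~3.5]{BBP}.
\end{enumerate}

By (F3) and (F4) we may assume that a filtration is generated by the information
process. This does not change the conditional laws $\Law(X|\F_t)$. Our three
operations preserve immersion, so they are well defined on classes. Also by
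(F3), adding independent information to a filtration does not change the class.

\subsection{Indistinguishable processes}
Given a topology $\tau$, we write $\bX\sim\bY$ if $\tau$ does not distinguish
$\bX$ and $\bY$.

\begin{lemma}\label{lem:nets}
Let $\tau\subseteq\ta$ be a regular topology on $\FP(\X)$.
\begin{enumerate}
\item Any two $\tau$-limits of a net are equivalent under $\sim$, and $\sim$ is
closed for $\ta\times\ta$.
\item Suppose also that $\tw\subseteq\tau$. Then a net converges to $\bX$ in
$\tau$ if and only if its laws converge weakly to $\Law(X)$ and each of its
$\ta$-cluster points $\bY$ satisfies $\bY\sim\bX$.
\end{enumerate}
In the situation of (2), the neighbourhoods of $\bX$ are therefore determined by
its $\sim$-class.
\end{lemma}

\begin{proof}
(1) Suppose that an open set contains $\bX$ but not $\bY$. It contains a closed
neighbourhood of $\bX$, whose complement is a neighbourhood of $\bY$. So
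inequivalent points have disjoint open neighbourhoods. Both claims follow, since
open sets are unions of $\sim$-classes and $\tau\subseteq\ta$.

(2) We first show that a net whose laws converge to some $\mu$ has a
$\ta$-cluster point. By (F1), the set $K$ of filtered processes with law $\mu$
is compact. For every $\delta>0$ there is a weak neighbourhood of $\mu$ such
that all processes with law in it are within $\AW$-distance $\delta$ of $K$.
Otherwise some sequence with laws tending to $\mu$ would have no cluster point,
contrary to (F1). Hence the distance from the net to $K$ tends to zero, and the
net clusters in $K$.

Necessity of the stated condition follows from (1). For sufficiency, suppose
that a subnet stays outside a $\tau$-open set $O\ni\bX$. It has a $\ta$-cluster
point $\bY$, and $\bY\notin O$ because $O$ is $\ta$-open. This contradicts
$\bY\sim\bX$.
\end{proof}

\section{Natural topologies lie between the weak and the weak adapted topology}
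\label{sec:between}

\begin{proposition}\label{prop:criterion}
A family $\tau$ of regular topologies on the spaces $\FP(\X)$ is natural if and
only if
\begin{enumerate}
\item[(a)] $\tw\subseteq\tau\subseteq\ta$, and
\item[(b)] $\bX\sim\bY$ implies $f(\bX)\sim f(\bY)$ for all adapted Borel maps
$f$, and $\bX\otimes\bW\sim\bY\otimes\bW$ for all $\bW$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume first that $\tau$ is natural.

\emph{Step 1: $\tau\subseteq\ta$.} Let $\bX^n\to\bX^\infty$ in $\ta$ and choose
almost surely convergent representatives as in (F2). The idea is to treat the
whole sequence as one fixed process. Let $\Nb=\mathbb N\cup\{\infty\}$ be the
one-point compactification. Then $W_t:=(X^n_t)_{n\in\Nb}$ is an
$\F_t$-measurable random element of the Polish space $C(\Nb,\X_t)$, once we set
it equal to a constant on the $\F_t$-measurable null set where convergence
fails. This defines a filtered process $\bW$. The evaluation map
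$e((n_t,w_t)_t):=(w_t(n_t))_t$ is continuous and adapted, and
\[
 \bX^n=e\big(\delta_{(n,\dots,n)}\otimes\bW\big),\qquad n\in\Nb .
\]
By (N2), (N4) and (N3) we get $\bX^n\to\bX^\infty$ in $\tau$. Since $\ta$ is
metrizable, $\tau\subseteq\ta$. In particular, $\sim$ is closed by
Lemma~\ref{lem:nets}(1).

\emph{Step 2: property (b).} A map which is continuous at two indistinguishable
points sends them to indistinguishable points. This settles the claim for
products, and for adapted maps which are continuous almost everywhere for
$m:=\Law(X)+\Law(Y)$.

For a finite measure on a Polish space, the sets with null boundary form an
algebra generating the Borel $\sigma$-algebra. So each Borel map into a Polish
space is a limit in measure of finite-valued maps which are almost everywhere
continuous. Apply this to the components $f_t:\X_{1:t}\to\Y_t$ of a general $f$.
We obtain adapted, $m$-almost everywhere continuous maps $f^k$ with $f^k\to f$
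in $m$-measure. Then $f^k(\bX)\sim f^k(\bY)$, and (F2) and closedness give
$f(\bX)\sim f(\bY)$.

Interchanging two factors is a continuous adapted map. Replacing one factor at a
time, we therefore also get
\begin{equation}\label{eq:powers}
 \bX\sim\bY\quad\Longrightarrow\quad\bX^{\otimes k}\sim\bY^{\otimes k}
 \quad\text{for all }k .
\end{equation}

\emph{Step 3: $\tw\subseteq\tau$.} Let $h:\X\to[0,1]$ be continuous and let
$\bX\sim\bY$. Apply the adapted map
\[
 (x^1,\dots,x^k)\mapsto\Big(0,\dots,0,\frac1k\sum_{j\le k}h(x^j)\Big)
\]
to both sides of \eqref{eq:powers}. By the law of large numbers, (F2) and (F3),
the images converge in $\ta$ to the deterministic paths $(0,\dots,0,\E h(X))$
and $(0,\dots,0,\E h(Y))$. These are equivalent by closedness, hence equal by
(N2). So equivalent processes have the same law.

Now let a net $\bX^i$ converge to $\bX$ in $\tau$, and put
$g(x):=(0,\dots,0,h(x))$. Then $g(\bX^i)\to g(\bX)$ in $\tau$. This net lies in
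the $\ta$-compact space $\FP([0,1]^N)$. By Lemma~\ref{lem:nets}(1), each of its
$\ta$-cluster points is equivalent to $g(\bX)$ and so has the same law. Thus
$\E h(X^i)\to\E h(X)$.

\emph{The converse.} Assume (a) and (b). Axiom (N2) holds for $\tw$ and for
$\ta$, hence for $\tau$. Let $T$ be one of the maps in (N3) or (N4), and let
$\bX$ be a point at which continuity is required. By (F2), $T$ is
$\ta$-continuous at every process with the same law as $\bX$. Let $\bX^i\to\bX$
in $\tau$. By Lemma~\ref{lem:nets} and its proof, every subnet has a further
subnet which converges in $\ta$ to some $\bY\sim\bX$. Along it $T\bX^i\to T\bY$
in $\ta$, and $T\bY\sim T\bX$. Hence $T\bX^i\to T\bX$ in $\tau$.
\end{proof}

The following processes will serve as test objects. A \emph{$v$-coin} is a
real-valued filtered process which equals a fair sign $B$ at time $v$ and
vanishes at all other times. We call $B$ its \emph{value}. For $s\le v$, let
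$\bC^{s,v}$ be the $v$-coin whose filtration is trivial before time $s$ and
equals $\sigma(B)$ from time $s$ on.

\begin{definition}
Given a natural topology and $s<v\le N$, write $s\leak v$ if
$\bC^{s,v}\sim\bC^{v,v}$.
\end{definition}

So $s\leak v$ means that the topology does not notice when a coin shown at time
$v$ is disclosed at time $s$. We have $\beta^{s,v}_0=\bC^{v,v}$, and
$\beta^{s,v}_\eps\to\bC^{s,v}$ in $\ta$ by (F2). Lemma~\ref{lem:nets} gives
\begin{equation}\label{eq:test}
 s\leak v\quad\Longleftrightarrow\quad
 \beta^{s,v}_\eps\to\beta^{s,v}_0\ \text{ in }\tau .
\end{equation}

\section{The known adapted topologies}\label{sec:examples}

Proposition~\ref{prop:criterion} makes the axioms easy to check. For $\ta$ the
relation $\sim$ is equality, so $\ta$ is natural. Throughout this section
$(\G_t)$ is the filtration of $\bW$.

\subsection{Hellwig, Aldous and limited foresight}\label{sec:hellwig}
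Aldous' extended weak topology \cite{Al} is the initial topology of the map
sending $\bX$ to the joint law of $X$ and $(\Law(X|\F_t))_t$. This topology and
all $\tau^r$ refine $\tw$. They are coarser than $\ta$ by (F2), because almost
sure convergence on a fixed filtered space implies convergence in probability of
the conditional laws. Property (b) follows from the identities
\begin{align*}
 \Law\big(f(X)_{1:u}\big|\F_t\big)&=(f_{1:u})_\#\Law(X_{1:u}|\F_t),\\
 \Law\big((X,W)_{1:u}\big|\F_t\otimes\G_t\big)
 &=\Law(X_{1:u}|\F_t)\otimes\Law(W_{1:u}|\G_t).
\end{align*}
So all these topologies are natural.

\subsection{The symmetrized causal distance}
The function $\SCW$ is well defined on classes and satisfies the triangle
inequality \cite{Pa}. It lies between the Wasserstein distance of the laws and
$\AW$, which gives (a). Suppose that there are causal couplings of $\bX$ and
$\bY$ with costs tending to zero. Their products with the diagonal coupling of
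$\bW$ are causal and have the same costs. Moreover $X$ and $Y$ have the same
law. By Lusin's theorem, the distance between $f(X)$ and $f(Y)$ then tends to
zero in probability along these couplings, for every adapted Borel map $f$. This
proves (b).

\subsection{Stopping problems with two dates}
Let $\tau_{\mathrm{st}}$ be the initial topology of the maps
\begin{equation}\label{eq:twodates}
 \bX\mapsto\E\min\big(a(X_{1:t}),\,\E[b(X_{1:t+1})|\F_t]\big),
\end{equation}
where $t<N$ and $a,b$ are bounded and continuous. These are values $v^L$ for
which the costs at all other dates are a large constant. In general
$v^L=\E S_1$, where
\begin{equation}\label{eq:snell}
 S_N=L_N(X),\qquad S_t=\min\big(L_t(X_{1:t}),\E[S_{t+1}|\F_t]\big).
\end{equation}
By this recursion and (F2)--(F4), every $v^L$ is well defined on classes and
$\ta$-continuous. Taking $t=N-1$ and $a$ large shows that
$\tw\subseteq\tau_{\mathrm{st}}$.

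If two processes give the same values in \eqref{eq:twodates}, then by
approximation in $L^1$ they do so for all bounded Borel $a,b$. Hence $\sim$ is
preserved by adapted maps. By Fubini's theorem, the value for $\bX\otimes\bW$ is
an average of values for $\bX$, with the functions $a(\cdot,W_{1:t})$ and
$\int b(\cdot,w)\,\Law(W_{1:t+1}|\G_t)(dw)$. Hence $\sim$ is preserved by
products, and $\tau_{\mathrm{st}}$ is natural.

\subsection{Equality of the five topologies}
The topologies of Hellwig and Aldous clearly distinguish $\bC^{t,t+1}$ from
$\bC^{t+1,t+1}$. So does $\SCW$, since under a causal coupling from
$\bC^{t+1,t+1}$ to $\bC^{t,t+1}$ the two values are independent. So does
$\tau_{\mathrm{st}}$, with $a=0$ and $b(x)=x_{t+1}$. By Theorem~\ref{thm:main},
all of them agree at laws with $\ta$. The optimal stopping topology lies between
$\tau_{\mathrm{st}}$ and $\ta$, so it does too. This recovers
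\cite[Theorem~1.2]{BBBE}.

\section{Delaying and amplifying information}\label{sec:information}

Fix a natural topology. From now on we use freely that $\sim$ is closed for
$\ta$ and satisfies Proposition~\ref{prop:criterion}(b).

The two lemmas of this section go in opposite directions. The first says that if
$s\leak v$, then any information which arrives at time $s$ and is of no use
before time $v$ may be withheld until time $v$. The second says that if the
topology overlooks any advance information about a coin, however little, then it
overlooks full disclosure of the coin.

\subsection{Delaying information}
Let $Z$ be a process and $V$ a random variable on the same probability space,
both with values in Polish spaces. For $1\le a\le N+1$, let $Z[V,a]$ be the
process $Z$ with the filtration given by $\sigma(Z_{1:t})$ for $t<a$ and by
$\sigma(Z_{1:t},V)$ for $t\ge a$. Its class depends only on $a$ and the joint
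law of $(Z,V)$.

\begin{lemma}\label{lem:delay}
Let $s<v\le N+1$, where $v=N+1$ or $s\leak v$. If
$V\ind Z_{1:v-1}\mid Z_{1:s}$, then $Z[V,s]\sim Z[V,v]$.
\end{lemma}

\begin{proof}
If $v=N+1$, the hypothesis implies that the filtration generated by $Z$ is
immersed in that of $Z[V,s]$, and (F3) applies.

Let $s\leak v$. For $a\in\{s,v\}$, let $\bU^a$ be the process which equals a
uniform variable $U$ on $[-1,1]$ at time $v$ and vanishes otherwise, with a
filtration that is trivial before time $a$ and equals $\sigma(U)$ from time $a$
on. By \eqref{eq:powers} we have
$(\bC^{s,v})^{\otimes k}\sim(\bC^{v,v})^{\otimes k}$. Mapping the values
$B_1,\dots,B_k$ to $\sum_{j\le k}2^{-j}B_j$ and letting $k\to\infty$ gives
$\bU^s\sim\bU^v$.

Let $\bW$ consist of independent uniform variables $W_1,\dots,W_N$ with the
filtration they generate. Choose Borel functions $g_t$ and $\gamma$ and set
\begin{align*}
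 Z'_t&:=g_t(Z'_{1:t-1},W_t)&&\text{for }t<v,\\
 V'&:=\gamma(Z'_{1:s},U),\\
 Z'_t&:=g_t(Z'_{1:t-1},V',W_t)&&\text{for }t\ge v,
\end{align*}
in such a way that the three lines sample from the kernels
$\Law(Z_t|Z_{1:t-1})$, $\Law(V|Z_{1:s})$ and $\Law(Z_t|Z_{1:t-1},V)$. By
hypothesis $\Law(V|Z_{1:s})=\Law(V|Z_{1:v-1})$, so $(Z',V')$ has the law of
$(Z,V)$. The variable $U$ enters $Z'_t$ only for $t\ge v$. Hence $Z'$ is the
image of the path of $\bU^a\otimes\bW$ under an adapted Borel map $f$, which
does not depend on $a$. Therefore
\[
 f(\bU^s\otimes\bW)\sim f(\bU^v\otimes\bW).
\]

It remains to show that $f(\bU^a\otimes\bW)=Z'[V',a]$ for $a\in\{s,v\}$. Let
$(\HH_t)$ and $(\G_t)$ be the filtrations on the left and on the right. Then
$\G_t\subseteq\HH_t$. The pair $(Z',V')$ is a function of $\G_t$-measurable
variables, of $W_{t+1},\dots,W_N$ and, if $t<a$, of $U$. These noise variables
are independent of $\HH_t$. So $(\G_t)$ is immersed in $(\HH_t)$, and (F3)
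concludes the proof.
\end{proof}

We will apply the lemma in the following setting. Let the filtration of $\bY$ be
generated by its information process $\xi$. For $0\le s\le N$, let $\bY^{[s]}$
be the process $Y$ with the filtration $\sigma(Y_{1:t},\xi_{1:t\wedge s})$,
$t=1,\dots,N$. Thus $\bY^{[N]}=\bY$ and $\bY^{[0]}=\Law(Y)$. For $s\ge1$ put
\[
 Z^s:=\big((Y_1,\xi_1),\dots,(Y_{s-1},\xi_{s-1}),Y_s,\dots,Y_N\big),
\]
and let $\pi$ be the adapted map which deletes the $\xi$-coordinates. Then
\begin{equation}\label{eq:peel}
 \pi\big(Z^s[\xi_s,s]\big)=\bY^{[s]},\qquad
 \pi\big(Z^s[\xi_s,N+1]\big)=\bY^{[s-1]} .
\end{equation}

\subsection{Amplifying information}
For a $v$-coin with $v\ge2$, the variable $\xi_{v-1}$ is a fixed function of
$\E[B|\F_{v-1}]$. This has the following consequence.
\begin{enumerate}
\item[($*$)] Two $v$-coins on one probability space define the same class if
they have the same $\sigma$-algebras before time $v$ and the same conditional
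mean $\E[B|\F_{v-1}]$. If this conditional mean vanishes, the class is
$\bC^{v,v}$.
\end{enumerate}
We also use that $\E\sgn(c-U)=c$ if $|c|\le1$ and $U$ is uniform on $[-1,1]$.

\begin{lemma}\label{lem:amplify}
Let $s<v\le N$. Suppose that there is a $v$-coin $\bC\sim\bC^{v,v}$ for which
$\E[B|\F_s]$ is not almost surely zero. Then $s\leak v$.
\end{lemma}

\begin{proof}
We fix $v$ and use downward induction on $s$. For $s<t<v$, the variable
$\E[B|\F_t]$ is not almost surely zero either. So $t\leak v$ by the induction
hypothesis. For $s=v-1$ there are no such $t$.

\emph{Step 1: removing the information which arrives between $s$ and $v$.} Take
$\bY=\bC$ in \eqref{eq:peel} and let $s<t<v$. The process $Z^t$ vanishes at the
times $t,\dots,v-1$, so that trivially $\xi_t\ind Z^t_{1:v-1}\mid Z^t_{1:t}$.
Lemma~\ref{lem:delay} and ($*$) give
\[
 \bC^{[t]}\sim\pi\big(Z^t[\xi_t,v]\big)=\bC^{[t-1]} .
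\]
By ($*$) also $\bC=\bC^{[v-1]}$. Hence $\bC\sim\bC^{[s]}$. Replacing $\bC$ by
$\bC^{[s]}$, we may assume that $m:=\E[B|\F_{v-1}]$ is $\F_s$-measurable. We
have $\E m=0$ and $\E m^2>0$.

\emph{Step 2: iteration.} Take independent copies of $\bC$ with values $B_k$ and
conditional means $m_k$, $k\ge1$, and an independent uniform variable $U$ on
$[-1,1]$. Let $(\HH_t)$ be the product of their filtrations, with $U$ revealed
at time $v$. Define
\[
 M_0:=0,\qquad M_k:=M_{k-1}+(1-|M_{k-1}|)\,m_k .
\]
The $M_k$ are $\HH_s$-measurable and form a martingale in $k$ with values in
$[-1,1]$. Let $\bD_k$ be the $v$-coin with filtration $(\HH_t)$ and value
$\sgn(M_k-U)$. Its conditional mean at time $v-1$ is $M_k$. In particular
$\bD_0=\bC^{v,v}$.

We claim that $\bD_k\sim\bD_{k-1}$. Let $\bW$ be the filtered process, built on
the first $k-1$ copies and $U$, which equals $(M_{k-1},U)$ at time $v$ and
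vanishes otherwise. Let $f$ be the adapted map given at time $v$ by
\[
 \big(b,(c,u)\big)\mapsto\sgn\big(c+(1-|c|)\,b-u\big)
\]
and by zero at all other times. Realize the factor $\bC$ in $f(\bC\otimes\bW)$
as the $k$-th copy. Then this process is a $v$-coin with conditional mean $M_k$
at time $v-1$. Likewise, $f(\bC^{v,v}\otimes\bW)$ is a $v$-coin with conditional
mean $M_{k-1}$. Unused independent variables play no role by (F3), so ($*$)
gives
\[
 \bD_k=f(\bC\otimes\bW)\sim f(\bC^{v,v}\otimes\bW)=\bD_{k-1}.
\]

The martingale converges almost surely and in $L^2$ to some $M_\infty$. Since
\[
 \E\big[(1-|M_{k-1}|)^2\big]\,\E m^2=\E\big[(M_k-M_{k-1})^2\big]\to0 ,
\]
we have $|M_\infty|=1$. Thus $\sgn(M_k-U)\to M_\infty$ almost surely. Let
$\bD_\infty$ be the $v$-coin with filtration $(\HH_t)$ and value $M_\infty$. By
(F2) and closedness, $\bD_\infty\sim\bC^{v,v}$. The value of $\bD_\infty$ is
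known at time $s$.

\emph{Step 3: hiding the value before time $s$.} We use a one-time pad. Let $g$
be the adapted map with $g_v(x,w)=x_vw_s$ and $g_t=0$ for $t\ne v$. The value of
$g(\bD_\infty\otimes\bC^{s,s})$ is a fair sign which is known at time $s$ and
independent of all earlier information. By (F3) and ($*$),
\[
 \bC^{s,v}=g(\bD_\infty\otimes\bC^{s,s})\sim g(\bC^{v,v}\otimes\bC^{s,s})
 =\bC^{v,v}. \qedhere
\]
\end{proof}

Applying the lemma to the coin $\bC^{s,v}$ at time $t$, we obtain
\begin{equation}\label{eq:later}
 s\leak v\ \text{ and }\ s\le t<v\quad\Longrightarrow\quad t\leak v .
\end{equation}

\section{The classification}\label{sec:class}

For a natural topology $\tau$ define
\[
 r_\tau(s):=\min\big(\{v>s:s\leak v\}\cup\{N+1\}\big)-1 .
\]
This is a horizon function. Indeed, let $s\le t\le r_\tau(s)<N$. Then
$s\leak r_\tau(s)+1$. By \eqref{eq:later} also $t\leak r_\tau(s)+1$, and so
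$r_\tau(t)\le r_\tau(s)$.

The function $r_\tau$ describes completely which filtrations the topology
confuses with the one generated by the process.

\begin{proposition}\label{prop:class}
Let $\tau$ be natural, let $r=r_\tau$, and let $\bY\in\FP(\X)$ have law $\mu$.
Then $\bY\sim\mu$ if and only if
\begin{equation}\label{eq:condition}
 \F_s\ind Y_{1:r(s)}\mid Y_{1:s}\qquad\text{for all }s .
\end{equation}
\end{proposition}

\begin{proof}
Assume that $\bY\sim\mu$ and fix $s<v\le r(s)$. For a Borel function
$h:\X_{1:v}\to[0,1]$ put
\[
 \bar h(x_{1:v-1}):=\int h(x_{1:v})\,\mu(dx_v|x_{1:v-1}).
\]
Let $\bU^v$ be as in the proof of Lemma~\ref{lem:delay}. Let $f$ be the adapted
map which vanishes except at time $v$, where
\[
 f_v(x,u):=\sgn\big(h(x_{1:v})-\bar h(x_{1:v-1})-u_v\big).
\]
Then $f(\mu\otimes\bU^v)$ is a $v$-coin with conditional mean zero at time
$v-1$. Hence the $v$-coin $f(\bY\otimes\bU^v)$ is equivalent to $\bC^{v,v}$.
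Since $s\leak v$ fails, Lemma~\ref{lem:amplify} shows that its conditional mean
at time $s$ vanishes. That is,
\[
 \E[h(Y_{1:v})|\F_s]=\E[\bar h(Y_{1:v-1})|\F_s].
\]
Apply this successively for $v=r(s),\dots,s+1$. It follows that
$\E[h(Y_{1:r(s)})|\F_s]$ is a function of $Y_{1:s}$ for every $h$, which is
\eqref{eq:condition}.

Conversely, assume \eqref{eq:condition}. We may take the filtration to be
generated by $\xi$ and use the notation of \eqref{eq:peel}. Fix $s\ge1$ and let
$s\le a\le N$. Both $\sigma(Z^s_{1:a})$ and $\sigma(Z^s_{1:a},\xi_s)$ lie
between $\sigma(Y_{1:a})$ and $\F_a$. By \eqref{eq:condition} they give the same
conditional law for $Y_{1:r(a)}$. As $Z^s_t=Y_t$ for $t>a$, this means that
\[
 \xi_s\ind Z^s_{1:r(a)}\mid Z^s_{1:a}.
\]
Either $r(a)=N$ or $a\leak r(a)+1$. In both cases Lemma~\ref{lem:delay} gives
\[
 Z^s[\xi_s,a]\sim Z^s[\xi_s,r(a)+1].
\]
Starting at $a=s$ and repeating the step $a\mapsto r(a)+1$, we arrive at $N+1$.
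So \eqref{eq:peel} yields $\bY^{[s]}\sim\bY^{[s-1]}$. This holds for all $s$,
and therefore $\bY=\bY^{[N]}\sim\bY^{[0]}=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By Proposition~\ref{prop:class} and Lemma~\ref{lem:nets}, two natural topologies
with the same function $r_\tau$ agree at laws. By \eqref{eq:test}, $r_\tau$ has
the description given in the theorem. In particular, it is determined by the
restriction of $\tau$ to $\Prob(\R^N)$.

Let $r$ be a horizon function. We saw in Section~\ref{sec:hellwig} that $\tau^r$
is natural. It distinguishes $\bC^{s,v}$ from $\bC^{v,v}$ exactly when there is
$t$ with $s\le t<v\le r(t)$. For $s<v\le r(s)$ we may take $t=s$. For $v=r(s)+1$
there is no such $t$, because $r$ is a horizon function. Hence $r_{\tau^r}=r$.
This proves existence and uniqueness.

If $r\le r'$, then $\tau^r\subseteq\tau^{r'}$, since taking marginals is
continuous. If $r(s)>r'(s)$ for some $s$, put $v=r'(s)+1$. Then
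$\beta^{s,v}_\eps\to\beta^{s,v}_0$ holds in $\tau^{r'}$ and fails in $\tau^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:test} and \eqref{eq:later}, condition (2) holds if and only if
there is no pair with $s\leak v$, that is, if and only if $r_\tau\equiv N$. The
topology $\ta$ is natural and has $r_{\ta}\equiv N$. So (1) and (2) are
equivalent by Theorem~\ref{thm:class}.

Condition (2) implies (3), because $(\bC^{t+1,t+1})^{+t}=\bC^{t,t+1}$. If (2)
fails, then $t\leak t+1$ for some $t$. Let $\bX$ be any filtered process. Apply
Lemma~\ref{lem:delay} with $Z=\xi$, $V=\xi_{t+1}$, $s=t$ and $v=t+1$, where the
conditional independence is trivial. Projecting from $\xi$ to $X$ gives
$\bX^{+t}\sim\bX$. So (3) fails.
\end{proof}

Two examples show the limits of the classification.

\begin{example}\label{ex:regular}
Regularity cannot be omitted. Let $N=3$ and $0<\rho<1$. For a filtered process
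$\bW$ with filtration $(\G_t)$ and a bounded continuous function $h$, put
\[
 Q_t(\bX):=\E\big[\E[h(X,W)|\F_t\otimes\G_t]^2\big],\qquad
 \Psi_{h,\bW}:=Q_1-\rho\,Q_2 .
\]
Let $\tau_\rho$ be the coarsest refinement of $\tw$ for which all $\Psi_{h,\bW}$
are upper semicontinuous. It lies between $\tw$ and $\ta$, so (N2) holds. Axiom
(N4) holds by construction. For (N3), note that a bounded, almost everywhere
continuous $h$ can be enclosed between bounded continuous functions $h^-\le h^+$
with $\E(h^+-h^-)(X,W)$ arbitrarily small. Then $\Psi_{h,\bW}$ is uniformly
close to $\Psi_{h^+,\bW}$ on a weak neighbourhood of $\bX$. So it is upper
semicontinuous at $\bX$.

Let $B',B$ be fair signs with correlation $\sqrt\kappa$, and let $\mu_\eps$ be
the law of $(\eps B',\eps B,B)$. Write $h((0,0,B),W)=a(W)+b(W)B$ and
$b_t=\E[b(W)|\G_t]$. Then
\[
 \lim_{\eps\downarrow0}\Psi_{h,\bW}(\mu_\eps)-\Psi_{h,\bW}(\mu_0)
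 =\kappa\,\E b_1^2-\rho\,\E b_2^2 .
\]
We have $\E b_1^2\le\E b_2^2$, with equality for $b=1$. So $\mu_\eps\to\mu_0$ in
$\tau_\rho$ if and only if $\kappa\le\rho$. The topologies $\tau_\rho$ are
therefore pairwise different on $\Prob(\R^3)$.
\end{example}

\begin{example}\label{ex:moments}
For $k\ge2$, consider the initial topology of the maps
\[
 \bX\mapsto\E\big[\Law(X|\F_t)^{\otimes k}\big]\in\Prob(\X^k),\qquad t\le N .
\]
It is natural by the argument of Section~\ref{sec:hellwig}, and it agrees at
laws with $\ta$ by Theorem~\ref{thm:main}. It distinguishes two $2$-coins
exactly when one of the first $k$ moments of $\E[B|\F_1]$ differs. So these
topologies are pairwise different on $\FP(\R^N)$.
\end{example}

\section{Decision problems and optimal stopping}\label{sec:stopping}

\subsection{A single decision problem}

\begin{proof}[Proof of Corollary~\ref{cor:problem}]
On each $\FP(\X)$, let $\tau$ be the initial topology of $\bX\mapsto\Law(X)$ and
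of all maps $\bX\mapsto\Phi(f(\bX\otimes\bW))$. It is regular and lies between
$\tw$ and $\ta$. The relation $\sim$ is preserved by products, since $\otimes$
is associative.

Let $\bX\sim\bY$ and let $g$ be an adapted Borel map. Given $\bW$ and $f$, the
map $(x,w)\mapsto f(g(x),w)$ is adapted and takes values in a cube. By the
theorems of Lusin and Tietze it is a limit, in probability under
$\Law(X)\otimes\Law(W)$, of continuous adapted maps into $\Z$. Since
$\Law(X)=\Law(Y)$, (F2) and the continuity of $\Phi$ give
\[
 \Phi\big(f(g(\bX)\otimes\bW)\big)=\Phi\big(f(g(\bY)\otimes\bW)\big).
\]
So $g(\bX)\sim g(\bY)$, and $\tau$ is natural by
Proposition~\ref{prop:criterion}. The function $\Phi$ itself is
$\tau$-continuous. Hence condition (3) of Theorem~\ref{thm:main} holds.
\end{proof}

\begin{example}\label{ex:utility}
Let $d=1$ and let $u:\R\to\R$ be continuous and strictly increasing. Put
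\[
 \Phi(\bZ):=\sup_H\E\,u\Big(\sum_{t<N}H_t(Z_{t+1}-Z_t)\Big),
\]
where $H$ is adapted and $|H_t|\le1$. By dynamic programming, the value is
unchanged when the filtration is reduced as in (F3). It is $\ta$-continuous by
(F2). Let $Z$ vanish up to time $t$ and equal $B$ afterwards, with the
filtration it generates. Then
\[
 \Phi(\bZ)=\max_{|c|\le1}\tfrac12\big(u(c)+u(-c)\big)<u(1)=\Phi(\bZ^{+t}).
\]
So Corollary~\ref{cor:problem} applies.
\end{example}

\subsection{Optimal stopping with general filtrations}
Independent noise allows us to form averages at every stage of the recursion
\eqref{eq:snell}. The resulting value functions are closed under addition, and
this is enough to identify joint laws.

\begin{proof}[Proof of Theorem~\ref{thm:stopping}]
The initial topology in the statement is regular and lies between $\tw$ and
$\ta$. By Lemma~\ref{lem:nets}, it equals $\ta$ if the values
$v^L(\bX\otimes\lambda)$ determine $\bX$. The last assertion of the theorem then
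follows from (N4) and Proposition~\ref{prop:criterion}(a).

Put $\mathcal S_N:=\X$ and $\mathcal S_t:=\X_{1:t}\times\Prob(\mathcal S_{t+1})$.
Define $\mathcal S_t$-valued random variables by
\[
 \zeta_N:=X,\qquad\zeta_t:=\big(X_{1:t},\Law(\zeta_{t+1}|\F_t)\big).
\]
By backward induction, $\xi_t$ is a fixed function of $\zeta_t$. So
$\Law(\zeta_1)$ determines $\bX$.

Write $\theta(\varphi)=\int\varphi\,d\theta$. Let $\K_N:=C_b(\X)$. For $t<N$,
let $\K_t\subseteq C_b(\mathcal S_t)$ be the convex hull of the functions
\[
 (x,\theta)\mapsto\min\big(a(x),\theta(\varphi)\big),\qquad
 a\in C_b(\X_{1:t}),\ \varphi\in\K_{t+1}.
\]
By backward induction, each $\K_t$ is a convex cone containing $C_b(\X_{1:t})$.

\emph{Step 1: for $\varphi\in\K_1$ there are $L$ and $\lambda$ such that
$\E\varphi(\zeta_1)=v^L(\bX\otimes\lambda)$ for all $\bX$.} Starting with
$\varphi_\emptyset=\varphi$, write recursively for $t<N$
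\[
 \varphi_{w_{1:t-1}}(x,\theta)=\sum_{w_t}q(w_t|w_{1:t-1})\,
 \min\big(a_{w_{1:t}}(x),\theta(\varphi_{w_{1:t}})\big)
\]
as a finite convex combination with $\varphi_{w_{1:t}}\in\K_{t+1}$. Let
$\lambda$ be the law of a process $W$ with transition probabilities $q$ and with
$W_N$ constant. Denote its filtration by $(\G_t)$, with $\G_0$ trivial. Put
\[
 L_t:=a_{w_{1:t}}(x_{1:t})\quad\text{for }t<N,\qquad
 L_N:=\varphi_{w_{1:N-1}}(x).
\]
We claim that the process $S$ from \eqref{eq:snell}, computed for
$\bX\otimes\lambda$, satisfies
\[
 \E[S_t|\F_t\otimes\G_{t-1}]=\varphi_{W_{1:t-1}}(\zeta_t).
\]
This is clear for $t=N$. If it holds for $t+1$, then
\[
 S_t=\min\Big(a_{W_{1:t}}(X_{1:t}),\,
 \Law(\zeta_{t+1}|\F_t)(\varphi_{W_{1:t}})\Big),
\]
and averaging over $W_t$ gives the claim for $t$. The case $t=1$ proves Step~1.

\emph{Step 2: $\K_t$ separates the probability measures on $\mathcal S_t$.} This
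holds for $t=N$. Assume it for $t+1$, and let $P,Q\in\Prob(\mathcal S_t)$ give
the same integrals on $\K_t$. Consider a function
\[
 g(x,\theta)=\theta(\varphi)-a(x),\qquad
 a\in C_b(\X_{1:t}),\ \varphi\in\K_{t+1}.
\]
For every $c\in\R$, the function $\min(c,g)=\min(a+c,\theta(\varphi))-a$ is a
difference of two members of $\K_t$. So the bounded function $g$ has the same
law under $P$ and $Q$. In particular $\int e^g\,dP=\int e^g\,dQ$.

The functions $e^g$ are bounded and continuous and include the constant $1$.
They are closed under multiplication, because $\K_{t+1}$ is a convex cone. They
separate the points of $\mathcal S_t$ by the induction hypothesis. An algebra of
bounded continuous functions which separates the points of a Polish space also
separates its probability measures \cite[Theorem~3.4.5(a)]{EK}. Hence $P=Q$.

The two steps show that the values $v^L(\bX\otimes\lambda)$ determine
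$\Law(\zeta_1)$, and therefore $\bX$.
\end{proof}

\begin{example}\label{ex:stopping}
The factor $\lambda$ cannot be dropped. Let $N=3$, $X_1=X_2=0$ and
$X_3\in\{0,1\}$. Put $R=\E[X_3|\F_2]$. The class of such a process is specified
by the law of $\theta=\Law(R|\F_1)$. By \eqref{eq:snell},
$v^L=\E\min(L_1,\theta(\psi))$, where $\psi$ is the minimum of a constant and an
affine function. In particular, $\psi$ is affine on $[0,\frac12]$ or on
$[\frac12,1]$.

Choose laws $\alpha_0\ne\alpha_1$ on $[0,\frac12]$ with equal means, and laws
$\gamma_0\ne\gamma_1$ on $[\frac12,1]$ with equal means. Put
$\theta_{ij}=\frac12(\alpha_i+\gamma_j)$. For each $\psi$ as above,
$\theta_{ij}(\psi)$ depends on at most one of the two indices. So taking
$\theta$ uniform on $\{\theta_{00},\theta_{11}\}$, or uniform on
$\{\theta_{01},\theta_{10}\}$, gives two different filtered processes with the
same value $v^L$ for every $L$.
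\end{example}

\end{document}
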